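# On the Non-Existence of a Learning Algorithm for a Single Recurrent Neuron

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the loading problem is unsolvable for *one* recurrent neuron with a fixed number of inputs, all of whose weights are trainable. This holds for every monotone activation function that is smooth with non-zero derivative on some interval, and so for linear, ReLU, tanh and logistic neurons. It strengthens a theorem of Wiklicky, whose networks consist of many units with mostly preset weights. For a ReLU neuron the problem stays unsolvable with a constant output tolerance and with dyadic rational weights. If a task may prescribe only the state in which the network settles, exactly two ReLU neurons are needed. All reductions are from Hilbert's tenth problem, and the equation is encoded in the training data alone.

## 1 THE NEURAL NETWORK MODEL

We use the standard first order recurrent network. With $k$ neurons, $d$ inputs and an activation function $\sigma:\mathbb R\to\mathbb R$, it maps inputs $x_1,x_2,\dots\in\mathbb R^d$ to outputs $h_1,h_2,\dots\in\mathbb R^k$ by

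$$h_0=0,\qquad h_t=\sigma(Wh_{t-1}+Ux_t+b).$$

A *configuration* is any choice of real entries for $W$, $U$ and $b$. None of them is preset. Mostly $k=1$, and then we write $h_t=\sigma(wh_{t-1}+u\cdot x_t+b)$.

A *task* is a finite list of examples. Each example has two input patterns $x,x'\in\mathbb Q^d$. The first is presented at time 1, and the second at all later times. There are three kinds of examples:

- A *timed* example demands $h_\tau\in J$ at a given time $\tau\in\{1,2\}$.
- An *untimed* example demands $h_t\in J$ at some time $t\ge1$.
- A *settling* example demands $h_t=y$ for all sufficiently large $t$.

Here $y\in\mathbb Q^k$, and $J$ is an interval with rational end points (the first two kinds are used only for $k=1$). The target $J$ is *exact* if it is a single point.

The task in [Wiklicky, 1994] is a settling example. That paper also allows the output to be read when threshold units signal the end of the computation. Our untimed examples can be read in this way too (Section 3.5).

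**Definition 1** The function $\sigma$ is *admissible* if there is a non-empty open interval $I$ on which $\sigma$ is $C^3$ with nowhere vanishing derivative, and $\sigma(z)\in\sigma(I)$ holds only for $z\in I$.

The last condition is automatic if $\sigma$ is monotone. Thus the identity, the ReLU $z_+=\max(z,0)$, the leaky ReLU, the saturated linear function, tanh, the logistic function and softplus are admissible. So are GELU and SiLU, with $I=(0,\infty)$. We call $\sigma$ *semialgebraic* if its graph is a Boolean combination of polynomial inequalities with rational coefficients.

## 2 THE MAIN RESULT

We fix the architecture, that is $k$, $d$ and $\sigma$, and let only the task vary.

**Decision 1 Loading Problem for a Fixed Architecture**

*INSTANCE: A task $T$.*

*QUESTION: Does some configuration satisfy every example of $T$?*

**Theorem 1** *There is a number $d$ such that, for every admissible $\sigma$, no algorithm decides the loading problem for a single $\sigma$-neuron with $d$ inputs. The halting problem reduces to tasks with a bounded number of timed and untimed examples. For tanh and the logistic function, exact targets suffice.*

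By a learning algorithm we mean one that always halts, and either returns a correct configuration or correctly reports that there is none.

**Corollary 2** *For no admissible $\sigma$ is there a learning algorithm for this one neuron.*

Among monotone semialgebraic activations, Theorem 1 covers all the unsolvable cases.

**Corollary 3** *Let $\sigma$ be monotone and semialgebraic, and let $d$ be as in Theorem 1. Loading one $\sigma$-neuron with timed and untimed examples is decidable if $\sigma$ takes finitely many values. Otherwise it is many-one equivalent to the halting problem.*

For the ReLU, neither exact outputs nor irrational weights are responsible for the difficulty.

**Theorem 4** *For one ReLU neuron with a suitable fixed number of inputs, consider tasks of timed and untimed examples with exact targets in $\{0,1,2\}$. No algorithm distinguishes between the following cases:*

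1. *The task is realized exactly by dyadic rational weights.*
2. *No real weights realize it, even when each target $y$ is widened to $[y-\frac13,y+\frac13]$.*

Finally, we determine the least number of ReLU neurons needed when all examples are of the settling kind.

**Theorem 5** *For tasks made of settling examples only, loading is undecidable for two ReLU neurons with a suitable fixed number of inputs. It is decidable for one neuron with any number of inputs and any continuous monotone semialgebraic activation.*

## 3 THE PROOF

As in [Wiklicky, 1994], an integer will be the number of steps that a circulating signal needs to reach a given level. We have, however, no unit to count these steps and none to multiply the counts. Instead, we force some input weights to encode the counts approximately, and use further examples to do approximate arithmetic on these weights. The task must also force the errors to be small compared with the unknown size of the integers. Rounding then gives an exact solution.

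### 3.1 HILBERT'S TENTH PROBLEM

For every recursively enumerable set $H$ of positive integers, there is an integer polynomial $F$ such that $m\in H$ if and only if $F(m,\cdot)$ has a zero in positive integers [Matijasevich, 1970], [Davis, 1973]. We take for $H$ the halting set.

Move the negative terms of $F$ to the other side, add 1 to both sides, and give a name to each subterm. This yields a system $\mathcal D_m$ in unknowns $n_1,\dots,n_r$ which is solvable in positive integers exactly when $m\in H$. Each equation reads $D(n)=0$, where $D$ is one of

$$n_i-k\quad(k\in\{1,m\}),\qquad n_i+n_j-n_l,\qquad n_in_j-n_l.$$

Apart from the constant $m$, the system is fixed.

**Lemma 6** *Let $M\ge1$ and $\nu\in[0,M]^r$, and let $n_1,\dots,n_r$ be positive integers with $|\nu_i-n_i|\le1/(10M)$. If $|D(\nu)|\le\frac12$ for every equation of $\mathcal D_m$, then $n$ solves $\mathcal D_m$.*

*Proof.* We have $|n_in_j-\nu_i\nu_j|\le\frac2{10}+\frac1{100}$. Hence $|D(n)-D(\nu)|\le0.31$ for each type of equation. The integer $D(n)$ therefore has absolute value below 1. ∎

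### 3.2 THE TRAINING EXAMPLES

Let $\sigma$ be admissible. After shrinking $I$, either $\sigma''$ vanishes on $I$ (the *flat* case) or it has no zero there (the *curved* case). Choose $a\in I$ and $\rho\ne0$ such that $y_0=\sigma(a)$ and $y_1=\sigma(a+\rho)$ are rational and $a+\rho[-3,3]\subset I$. We may take $\rho$ of either sign and as small as we like. Put

$$g(z)=\frac{\sigma(a+\rho z)-y_0}{\rho\,\sigma'(a)}.$$

Then $g(0)=0$, $g'(0)=1$, and $g$ is strictly increasing on $[-3,3]$. Admissibility gives, for every real $z$,

$$g(z)=g(z')\ \text{ and }\ |z'|\le3\quad\Longrightarrow\quad z=z'.\tag{1}$$

In the flat case $g(z)=z$ on $[-3,3]$. In the curved case we choose the sign of $\rho$ so that $\kappa=g''(0)=\rho\sigma''(a)/\sigma'(a)$ is positive. Since $g'''=O(\rho^2)$ on $[-3,3]$, a small $|\rho|$ ensures

$$0<\kappa\le\tfrac12,\qquad |g''(z)-\kappa|\le\kappa|z|/4\quad(|z|\le3).\tag{2}$$

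A *constraint system* has real unknowns $\lambda,v_1,v_2,\dots$, finitely many in all. We write $f=\lambda g$. A *form* is an expression $L=c_0+\sum c_iv_i$ with rational coefficients. The allowed constraints are

$$L=0,\qquad 0<L<1,\qquad f(L)=L',\qquad \mathrm{Hit}(L,L').$$

The last one says that the sequence $z_1=L$, $z_{t+1}=f(z_t)-L'$ contains 0.

**Lemma 7** *From a constraint system one can compute a task for one $\sigma$-neuron which can be loaded if and only if the system is solvable. The numbers of inputs and examples depend only on the numbers of unknowns and constraints.*

*Proof.* Let $e_*,e_0,e_1,\dots$ be the unit input vectors, with weights $u_*,u_0,u_1,\dots$. For a form $L$ put $x_L=\sum_{i\ge0}c_ie_i$. Use the following examples.

| purpose | $x$ | $x'$ | demand |
|---|---|---|---|
| calibration | $e_*$ | $0$ | $h_1=y_0$ |
| calibration | $e_*$ | $0$ | $h_2=y_0$ |
| calibration | $e_*+e_0$ | $0$ | $h_1=y_1$ |
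| $L=0$ | $e_*+x_L$ | $0$ | $h_1=y_0$ |
| $0<L<1$ | $e_*+x_L$ | $0$ | $h_1$ strictly between $y_0$ and $y_1$ |
| $f(L)=L'$ | $e_*+x_L$ | $-x_{L'}$ | $h_2=y_0$ |
| $\mathrm{Hit}(L,L')$ | $e_*+x_L$ | $-x_{L'}$ | $h_t=y_0$ for some $t$ |

By (1), the calibration examples say exactly that $u_*+b=a$, $wy_0+b=a$ and $u_0=\rho$. The configurations satisfying them correspond bijectively to the values of $\lambda=w\sigma'(a)$ and $v_i=u_i/\rho$.

For such a configuration, write the argument of $\sigma$ at time $t$ as $a+\rho z_t$. On the patterns $x=e_*+x_L$ and $x'=-x_{L'}$ we get $z_1=L$ and

$$z_{t+1}=w(h_t-y_0)/\rho-L'=f(z_t)-L'.$$

By (1), each remaining example is equivalent to its constraint. ∎

We use nested applications of $f$ freely, since intermediate values can be named by new unknowns. Inside a constraint system, $L>L'$ abbreviates $0<L-L'<1$. When we construct solutions we must therefore also check that these differences are below 1.

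### 3.3 THE FLAT CASE

Here the only available product is multiplication by $\lambda$. We first extend it to products of powers of $\lambda$.

Introduce an unknown $\varepsilon$ with the constraints $f(1)=1+\varepsilon$ and $0<20\varepsilon<1$. Thus $\lambda=1+\varepsilon$. Write $\Delta V=f(V)-V$, so that $\Delta V=\varepsilon V$ for $0\le V\le2$. Let

$$Y\prec V\quad\text{stand for}\quad\mathrm{Hit}(V-Y,\Delta V),$$

and let $\Lambda=\{\lambda^{-n}:n=0,1,2,\dots\}$.

**Lemma 8** *If $0\le V\le2$, then $Y\prec V$ holds if and only if $Y\in\Lambda V$.*

*Proof.* The points $p_n=(1-\lambda^{-n})V$ lie in $[0,2]$. They satisfy $p_0=0$ and $f(p_{n+1})-\varepsilon V=p_n$. By (1), $p_n$ has no other preimage under $z\mapsto f(z)-\varepsilon V$. So an orbit contains 0 exactly when it starts at some $p_n$. ∎

**Lemma 9** *Let $A,B\in\Lambda$. Then $C=AB$ if and only if*

$$C\prec A\qquad\text{and}\qquad A+\Delta C\prec1+\Delta B.\tag{3}$$

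*Proof.* Either side implies $C/A\in\Lambda$, so assume this. Then

$$\frac{A+\Delta C}{1+\Delta B}=A\theta,\qquad\theta=\frac{1+\varepsilon C/A}{1+\varepsilon B}.$$

If $C=AB$, then $\theta=1$ and (3) holds. Conversely, (3) makes $\theta$ an integer power of $\lambda$. Its numerator and denominator lie in $(1,\lambda]$, so $\lambda^{-1}<\theta<\lambda$. Hence $\theta=1$ and $C=AB$. ∎

We now take unknowns $A_1,\dots,A_r$ with $A_i\prec1$. For each monomial of degree two or three in the $A_i$ we add an unknown, and tie it to two monomials of lower degree by (3). With the abbreviation $\nu_i=(1-A_i)/\varepsilon$, we impose for all $i$ and all equations of $\mathcal D_m$

$$1-A_i>\frac\varepsilon2,\qquad\frac{\varepsilon^2}{40}>(1-A_i)^3,\qquad\frac{\varepsilon^2}4>\pm\,\varepsilon^2D(\nu).\tag{4}$$

After expansion, each side is a rational linear combination of $1$, $\varepsilon$, $\varepsilon^2=\Delta\varepsilon$, the monomials, and the terms $\varepsilon A_i=\Delta A_i$. So these are allowed constraints.

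The next lemma shows that solvability of this system implies $m\in H$. It has some slack, which we use in Section 3.6.

**Lemma 10** *Let $0<\varepsilon\le\frac1{20}$, let $A_i=(1+\varepsilon)^{-n_i}$ with positive integers $n_i$, and put $\nu_i=(1-A_i)/\varepsilon$. If $\varepsilon\nu_i^3\le\frac1{20}$ for all $i$ and $|D(\nu)|\le\frac12$ for all equations, then $n$ solves $\mathcal D_m$.*

*Proof.* Put $M=\max(1,\nu_1,\dots,\nu_r)$. Then $\varepsilon M^3\le\frac1{20}$ and $A_i=1-\varepsilon\nu_i\ge\frac12$. From $\nu_i=\sum_{j=1}^{n_i}(1+\varepsilon)^{-j}$ we get $n_iA_i\le\nu_i\le n_i$. Hence $n_i\le2M$ and

$$0\le n_i-\nu_i\le n_i\varepsilon\nu_i\le2\varepsilon M^2\le\frac1{10M}.$$

Lemma 6 applies. ∎

Conversely, let $n$ solve $\mathcal D_m$. Put $A_i=\lambda^{-n_i}$ and give the other unknowns their intended values. As $\varepsilon\to0$ we have $\nu_i\to n_i$. So for small $\varepsilon$ the inequalities (4) hold, with differences below 1. The system is thus solvable if and only if $m\in H$.

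### 3.4 THE CURVED CASE

Here second differences give an approximate product. Put

$$Q(p,q)=f(p+q)-f(p)-f(q),\qquad P(p_1,p_2,p_3,p_4)=Q(Q(Q(p_1,p_2),p_3),p_4).$$

We use a step size $c$, a bound $X$, and unknowns $s_i$ which are meant to be close to $n_ic$. The first constraints are

$$0<X<1,\quad X>c>0,\quad X>s_i>0,\quad f(X)=X,\quad f(-1)-c>-1,\quad\mathrm{Hit}(s_i,c).\tag{5}$$

The accuracy is controlled by

$$P(c,c,c,1)>640\,P(X,X,X,X).\tag{6}$$

For each equation of $\mathcal D_m$ we impose, according to its type,

$$\frac c2>\pm(s_i-kc),\qquad\frac c2>\pm(s_i+s_j-s_l),\qquad\frac{Q(c,c)}8>\pm\big(Q(s_i,s_j)-Q(s_l,c)\big).\tag{7}$$

We need two estimates, which use only $0<X<1$ and $f(X)=X$. By (2) we have $0<g''\le1$ on $[-3,3]$. Hence $X\le g(X)\le2X$ and $\frac12\le\lambda\le1$. So $0<f''\le1$ on this interval, and as $f$ fixes $0$ and $X$,

$$0\le z-f(z)\le X^2\qquad(0\le z\le X).\tag{8}$$

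Next put $\mu=\lambda\kappa\in[\kappa/2,1/2]$. From $Q(p,q)=\int_0^p\int_0^qf''(\alpha+\beta)\,d\beta\,d\alpha$ and (2) we get

$$|Q(p,q)-\mu pq|\le\mu pq\,(p+q)/4\qquad(0\le p,q\le1).\tag{9}$$

In particular $\mu pq/2\le Q(p,q)\le2\mu pq\le1$. Therefore, on $[0,1]^4$, the value of $P$ lies between $(\mu/2)^3$ and $(2\mu)^3$ times the product of its arguments.

*Suppose that (5)–(7) hold.* Put $M=X/c>1$ and $\nu_i=s_i/c\in[0,M]$. Constraint (6) gives $640(\mu/2)^3X^4<(2\mu)^3c^3$, that is,

$$XM^3<\tfrac1{10}.$$

The map $z\mapsto f(z)-c$ sends $[0,X]$ into $[-1,X]$, and by (5) it sends $[-1,0)$ into itself. The orbit of $s_i$ contains 0, so it stays in $[0,X]$ until it first gets there, say after $n_i\ge1$ steps. By (8), each step lowers it by an amount between $c$ and $c+X^2$. Hence

$$0\le\nu_i-n_i\le n_iX^2/c\le XM^2<\frac1{10M}.$$

For the linear equations, (7) gives $|D(\nu)|<\frac12$ directly. For a product equation, divide (7) by $\mu c^2$. By (9), the two terms on the right then differ from $\nu_i\nu_j$ and $\nu_l$ by at most $M^2X/2<\frac1{20}$ each, and the left side is at most $\frac14$. Again $|D(\nu)|<\frac12$. Lemma 6 shows that $m\in H$.

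*Suppose that $n$ solves $\mathcal D_m$.* Let $N=\max n_i$. For small $c>0$ put $X=(2N+1)c$ and $\lambda=X/g(X)$. We may assume $X<1$ and $X^2\le c$. Then $f$ is an increasing bijection of $[0,X]$. Define $p_0=0$ and $p_{j+1}=f^{-1}(p_j+c)$. By (8) and induction, these points are defined for $j\le N$ and satisfy

$$jc\le p_j\le j(c+X^2)\le2jc.$$

Put $s_i=p_{n_i}$. Then $0<s_i<X$ and $\mathrm{Hit}(s_i,c)$ holds.

Now let $c\to0$. Then $s_i/c\to n_i$, so (7) eventually holds, by (9). The left side of (6) is at least $(\kappa/4)^3c^3$ and the right side is $O(c^4)$, so (6) eventually holds. Since $\lambda\to1$, the number $f(-1)-c+1$ tends to $g(-1)+1$. This lies in $(0,1)$, because $g$ is increasing and strictly convex on $[-3,3]$. In all other constraints written with $>$, the difference tends to 0. So the system is solvable.

### 3.5 THE EQUIVALENCE

In both cases we have a constraint system of fixed size, computable from $m$, which is solvable exactly when $m\in H$. Lemma 7 turns it into a task for one neuron. Apart from the choice between the two cases, this task depends on $\sigma$ only through the fixed rationals $y_0$ and $y_1$. After padding with unused inputs, one number $d$ serves for all $\sigma$.

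To obtain exact targets we must remove the constraints $0<L<1$. For tanh and the logistic function, $\sigma(\mathbb R)$ is an open interval with rational end points. So $g(\mathbb R)$ is an open interval with lower end $\gamma g(1)$ for some rational $\gamma$. Its length exceeds 3, since $g(3)\ge3$. Replace $0<L<1$ by

$$f(v)=\gamma f(1)+L,\qquad f(v')=\gamma f(1)+1-L,$$

with new unknowns $v$ and $v'$. These equations exclude $\lambda=0$ and make both $L/\lambda$ and $(1-L)/\lambda$ positive, so they imply $0<L<1$. Conversely, they are solvable whenever $0<L<1$ and $\lambda\ge\frac12$, as in the solutions constructed above. This proves Theorem 1 and Corollary 2. ∎

In those solutions the output of each untimed example moves monotonically to its target. The theorem therefore also holds if the output is read at the first moment when it reaches or crosses the target level.

For Corollary 3 we use the decidability of the first order theory of the real field [Tarski, 1951]. If a time is chosen for each untimed example, the existence of a configuration becomes a sentence of this theory. So the loadable tasks are recursively enumerable. If $\sigma$ has only $j$ values, then every output that ever occurs is among $h_1,\dots,h_j$, and finitely many choices of times suffice. If $\sigma$ has infinitely many values, recall that a semialgebraic function is $C^3$ outside a finite set. Its derivative is then non-zero on some interval, so $\sigma$ is admissible and Theorem 1 applies. ∎

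### 3.6 THE TOLERANCE

To prove Theorem 4 we repeat the flat construction on a large scale $S$. The task itself will force $S$ to be so large that errors of constant size do not matter.

Forms are now homogeneous linear forms in the input weights $u_0,u_1,\dots$, and $x_L$ is the vector with $u\cdot x_L=L$. Each expression $\Delta L$ that we use is a new input weight, and comes with its own example.

| purpose | $x$ | $x'$ | demand |
|---|---|---|---|
| calibration, $j=1,2$ | $je_0$ | $0$ | $h_1=j$ |
| $L\ge0$ | $-x_L$ | $0$ | $h_1=0$ |
| definition of $\Delta L$ | $x_L$ | $e_0-x_{L+\Delta L}$ | $h_2=1$ |
| $Y\prec V$ | $x_{V+u_0-Y}$ | $-x_{\Delta(V+u_0)}$ | $h_t=1$ for some $t$ |

Let $K=K_0m$, where $K_0$ is a sufficiently large fixed integer. There is an input weight $S$, and one input weight for each monomial of degree one to three from Section 3.3. Besides calibration, the task expresses:

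- $Ku_0\le\Delta S\le S/40$ and $Ku_0\le\Delta^3S$;
- $Z\ge S/2$ and $Z\prec S$ for each monomial weight $Z$;
- $C\le A$ and $A+\Delta C\prec S+\Delta B$ for each triple to which (3) was applied;
- the expanded inequalities (4), in non-strict form, with $1,\varepsilon,\varepsilon^2,\varepsilon A_i$ replaced by $S,\Delta S,\Delta^2S,\Delta A_i$.

*Suppose that $n$ solves $\mathcal D_m$*, and let $N=\max n_i$. Take $b=0$, $u_0=1$ and $w=1+\varepsilon$, where $\varepsilon$ is a small power of $\frac12$. Let $S$ be $w^{3N}$ times a power of 2, so large that $\varepsilon^3S\ge K$. Let each monomial weight be $S$ times the corresponding monomial in the numbers $w^{-n_i}$, and put $\Delta L=\varepsilon L$.

All these weights are dyadic, and for small $\varepsilon$ all inequalities hold. The examples defining $\Delta L$ hold because $L\ge0$ in each of them. In an example $Y\prec V$ we have $Y=w^{-j}V$ for some $j\ge0$, and $h_t=V+1-w^{t-1}Y$ for $t\le j+1$. So $h_{j+1}=1$, and the task is realized exactly.

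*Suppose that all targets are met within $\frac13$.* Below, the constants in $O(\cdot)$ do not depend on $m$, on $K_0$ or on the configuration.

Calibration gives $\frac13\le u_0\le\frac53$ and $|b|\le1$. So an example $L\ge0$ gives $L\ge-\frac43$. In particular $\Delta S\ge K/3-O(1)$ and $S\ge40\Delta S-O(1)$. The example defining $\Delta L$ gives

$$L+\Delta L=w(L+b)_++O(1).$$

Taking $L=S$, we find that $\varepsilon:=w-1=(\Delta S+O(1))/(S+b)$ lies in $(0,\frac1{20}]$. Consequently $\Delta L=\varepsilon L+O(1)$ whenever $L\ge-O(1)$. By induction on the nesting of $\Delta$, this covers every use of $\Delta$ in the task. Hence $\varepsilon^3S\ge K/4$, and

$$\eta:=\frac1{\varepsilon S}\le\frac{4\varepsilon^2}K.$$

In an example $Y\prec V$ we have $V\ge S-O(1)$. The update is $h\mapsto(wh-G)_+$ with $G=\varepsilon V+O(1)>0$, so the state 0 is never left. If $h_{j+1}$ meets the target, then all of $h_1,\dots,h_{j+1}$ are positive. Therefore $h_1=V-Y+O(1)$ and $h_{j+1}-G/\varepsilon=w^j(h_1-G/\varepsilon)$. This yields

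$$Y/S=w^{-j}V/S+O(\eta).\tag{10}$$

So each monomial weight, divided by $S$, is within $O(\eta)$ of a power of $w$ in $[\frac13,1]$. Distinct powers in this range differ by at least $\varepsilon/3$.

Let $\alpha,\beta,\gamma$ be the powers belonging to a triple $A,B,C$. The example $C\le A$ forces $\gamma\le\alpha$, so $\gamma/\alpha\in[\frac13,1]$. Applying (10) to $A+\Delta C\prec S+\Delta B$ shows that

$$\theta=\frac{1+\varepsilon\gamma/\alpha}{1+\varepsilon\beta}$$

is within $O(\eta)$ of an integer power of $w$. But $(1+\varepsilon/3)/w\le\theta\le w/(1+\varepsilon/3)$, so $\theta$ has distance at least $\varepsilon/6$ from every such power other than 1. Thus $\theta=1+O(\eta)$, and $\gamma/\alpha-\beta=O(\eta/\varepsilon)=O(\varepsilon/K)$. The spacing of the powers now gives $\gamma=\alpha\beta$ exactly.

Let $\alpha_i$ be the power belonging to $A_i$. By induction on the degree, every monomial weight divided by $S$ is within $O(\eta)$ of the corresponding monomial in the $\alpha_i$. So the $\alpha_i$ satisfy (4) up to an error $O(m\eta)=O(\varepsilon^2/K_0)$. For large $K_0$ this gives $\alpha_i<1$ and the other hypotheses of Lemma 10. Hence $m\in H$, and Theorem 4 follows. ∎

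### 3.7 THE SETTLING TASKS

We now prove Theorem 5. Consider two ReLU neurons with state $h=(p,q)$, and write a settling example as $(x,x',y)$. The first ten examples are

$$\big(ie_1+je_2,\ ie_2,\ (i,j)\big)\qquad\text{for }(i,j)=(1,1),(1,2),(2,1),\tag{11}$$

$$\big(je_1+30e_2,\ -e_1,\ (0,\,30-j(j+1)/2)\big)\qquad\text{for }j=1,\dots,7.\tag{12}$$

**Lemma 11** *These examples are satisfied if and only if*

$$W=\begin{pmatrix}1&0\\-1&1\end{pmatrix},\qquad b=0,\qquad Ue_1=(1,0),\qquad Ue_2=(0,1).$$

*Proof.* With these weights, the states in (11) are fixed from time 1 on. In (12), $p$ counts down from $j$ and its values are subtracted from $q$.

Conversely, the final states in (11) have positive coordinates, so

$$(\mathrm{Id}-W)(i,j)=iUe_2+b.\tag{13}$$

Subtracting the first two instances gives $W=\begin{pmatrix}\alpha&0\\\beta&1\end{pmatrix}$ for some $\alpha,\beta$.

Suppose $\alpha=0$, and put $(c_1,c_2)=b-Ue_1$. In (12), $p_t=(c_1)_+$ for $t\ge2$. From then on $q$ is updated by $q\mapsto(q+\delta)_+$ with a constant $\delta$. As $q$ settles at a positive value, $\delta=0$, and that value is $q_2=q_1+\beta p_1+c_2$. This expression is piecewise affine in $j$ with at most three pieces. One piece contains three of the seven values of $j$. This is impossible, since no three points of a parabola are collinear.

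So $W$ is invertible. A state with positive coordinates then has at most one predecessor under a given input. In (11) the final state must therefore already be $h_1$, which gives $U(ie_1+je_2)+b=(i,j)$ at three affinely independent points. This determines $Ue_1$, $Ue_2$ and $b$. Now (13) gives $\alpha=1$ and $\beta=-1$. ∎

From now on, a held pattern with $Ux'=(c_1,c_2)$ acts by

$$(p,q)\mapsto\big((p+c_1)_+,\ (q-p+c_2)_+\big).$$

Let $e$ be a further unit input vector. The example $(e_2,\,e_1-e,\,(0,1))$ holds exactly when $Ue=(v,0)$ with $v\ge1$. We then call $v$ a *horizontal* unknown. The example $(e_1,\,e_2-e,\,(1,0))$ holds exactly when $Ue=(0,v)$ with $v\ge0$. We then call $v$ a *vertical* unknown.

Let $L$ and $L'$ be rational affine forms in the horizontal and in the vertical unknowns, respectively. Their coefficients give a pattern $x$ with $Ux=(L,L'+1)$. With $x'=-e_1$, the network settles at $(0,(L'+1-\Phi(L))_+)$, where

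$$\Phi(z)=\sum_{j\ge0}(z-j)_+.$$

So the example $(x,-e_1,(0,1))$ says exactly that $L'=\Phi(L)$. We can thus name any value $\Phi(L)$ by a vertical unknown. Taking $L=0$, we can impose any rational affine equation between such values.

For $v\ge0$ with fractional part $\theta$, summation gives $2\Phi(v)=v(v+1)+\theta(1-\theta)$. It follows that

$$v=\Phi(v)-\Phi(v-1),\qquad 4\Phi(v)-\Phi(2v)-v=\min(\theta,1-\theta).$$

The first identity lets horizontal unknowns appear in our affine equations. The second lets us force them to be integers. For positive integers, $vv'=\Phi(v+v')-\Phi(v)-\Phi(v')$. Hence $\mathcal D_m$ can be expressed with a fixed number of inputs and settling examples, and loading two neurons is undecidable.

Now consider one neuron with a continuous monotone semialgebraic $\sigma$. For a given example put $\varphi(h)=\sigma(wh+u\cdot x'+b)$. Then $\psi=\varphi\circ\varphi$ is continuous and non-decreasing. The output settles at $y$ if and only if $\varphi(y)=y$ and the $\psi$-orbit of $h_1$ contains $y$. If $\varphi(y)=y$ and $h_1>y$, the latter is equivalent to

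$$\psi(h)<h\ \text{ for all }h\in(y,h_1],\qquad\text{and}\qquad\psi(h)=y\ \text{ for some }h\in(y,h_1].$$

Indeed, if $\psi(h)\ge h$ for some such $h$, the orbit never falls below $h$. Otherwise it decreases to the limit $y$, and it arrives there exactly when $\psi$ equals $y$ on an interval to the right of $y$. The case $h_1<y$ is symmetric, and $h_1=y$ is trivial. Loadability is therefore a first order sentence over the real field, and is decidable. ∎

## 4 CONCLUSIONS

Training is NP-hard for a single feed forward sigmoidal neuron [Šíma, 2002], and $\exists\mathbb R$-complete for fully connected two-layer ReLU networks [Bertschinger *et al.*, 2023]. We have shown that one neuron with one feedback connection already has an unsolvable loading problem, if the time of its response may be left open. For semialgebraic activations some freedom of this kind is necessary, because tasks with only timed examples are decidable by Tarski's theorem.

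The closest earlier result is [Wiklicky, 1994]. It uses three units for each variable and a product unit for each monomial, and it presets all weights except one per variable. Undecidable questions about networks with prescribed weights also follow from simulations of Turing machines [Siegelmann and Sontag, 1995], recently by iterated deep ReLU blocks of width four [Bournez *et al.*, 2026]. Minimizing a given recurrent network is undecidable [Chen *et al.*, 2018], and so is training feed forward networks with the sine as activation [Hankala *et al.*, 2023]. For linear systems, repeated reachability of a hyperplane is undecidable in dimension ten, when the diophantine equation is built into a semialgebraic set of initial states [Karimov *et al.*, 2025]. In Theorem 1 the state has dimension one, the activation may be linear, and the weights are restricted by examples only.

Several ingredients of the proof have older sources. The use of stopping times as integers is Wiklicky's. Lemma 9 is a real analogue of the way multiplication is obtained from addition and the relation $y=p^sx$ in [Pheidas, 1987]. Recovering an exponent by moving a parameter to 1 is familiar from Hilbert's tenth problem for polynomial rings [Denef, 1978]. Extracting products from differences of an activation function is standard in approximation theory [Pinkus, 1999].

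We have not tried to make the number of inputs small, and we have proved the version with a constant tolerance only for the ReLU. The least number of inputs, and the corresponding tolerance statement for tanh, are not settled here.

Finally, the unsolvability does not come from complicated runs. Under a constant input, the outputs of a monotone neuron at even times form a monotone sequence, and so do those at odd times. The whole difficulty lies in choosing one set of weights for several such runs at once.
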